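# Short proofs of $L^p$ risk bounds for wavelet estimation of a continuous-discrete density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu, Zeng and Wang bounded the $L^p$ risk ($1\le p<\infty$) of a linear and a thresholding wavelet estimator of a bounded, compactly supported continuous-discrete density over Besov balls $B^s_{r,q}$, when $r\ge p$ or $s>2/r$. We give short proofs of both bounds in this full range. For the thresholding estimator, one inequality with one exponent controls every resolution level, in the dense and sparse zones alike. We also derive both terms of their minimax lower bound from one elementary averaging lemma, for $s>2/r$ and any ball with a density in its interior. That bound is obtained for all $p$ in the setting of its original proof, where the data have a density on the plane. For continuous-discrete data on a fixed compact set it holds only when $p\le(2s+1)r$, and for larger $p$ we give the correct rate up to a logarithmic factor.

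**Keywords:** Wavelets; Continuous-discrete density; Thresholding; Minimax risk

## 1 Introduction

### 1.1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with values in $\mathbb R\times\{1,\dots,m\}$ and density $f$, so that
$$P(X\in A,\ Y=v)=\int_A f(x,v)\,dx .$$
A failure time recorded together with its cause is a typical example. Chesneau, Dewan and Doosti [3] extended $f$ to a function $f_*$ on the plane and bounded the $L^2$ risk of two wavelet estimators of $f_*$. Hu, Zeng and Wang [8] treated the $L^p$ risk and added a lower bound.

The proofs in [8] follow the pattern established for ordinary densities by Donoho, Johnstone, Kerkyacharian and Picard [6]; see also [7]. The thresholding error is divided into four sums, two auxiliary resolution levels are introduced, and the dense and sparse zones are handled separately. The lower bound uses two constructions, Fano's lemma and the Varshamov–Gilbert lemma. Another route to thresholding bounds [4, 10] rests on finer $L^p$ properties of the wavelet basis and an embedding of Besov balls into weak $\ell^t$ spaces.

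This paper needs none of these steps. We bound the main part of the error in each coefficient by a geometric mean of the coefficient and the threshold. For a suitable exponent $t$, the resulting bound for a whole level does not depend on the level, and it remains to count the levels. Bernstein's inequality is the only probabilistic tool. For the lower bound, one weighted average over subsets gives both rates.

The ingredients have predecessors. Lemma 2.3 is a thresholding inequality of the kind used by Delyon and Juditsky [5]. Our exponent $t$ is the index of the weak spaces in [4, 10], and it occurs in [8] for one term in one case. Lemma 2.5 is a weighted form of Assouad's argument [1]; unequal weights also appear in [2, 9]. The simplification lies in using each device once for the whole range of parameters. We keep the logarithmic factor of [8] and do not seek the sharper powers known for ordinary densities [6].

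### 1.2 Notations and definitions

Throughout, $1\le p<\infty$, $1\le r,q\le\infty$, $s>0$ and $n\ge2$. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $n$, the wavelet indices and the unknown density. We write $A\sim B$ if $A\lesssim B\lesssim A$, and $x_+=\max\{x,0\}$.

Fix an integer $R>s$, and let $\phi,\psi\in C^R$ be a Daubechies scaling function and wavelet. Both have compact support, and $\int\psi=0$. Put
$$\psi^0=\phi\otimes\phi,\quad \psi^1=\phi\otimes\psi,\quad \psi^2=\psi\otimes\phi,\quad \psi^3=\psi\otimes\psi,\qquad \psi^i_{j,k}=2^j\psi^i(2^j\cdot-k)$$
for $j\ge0$ and $k\in\mathbb Z^2$. For a function $h$ on $\mathbb R^2$, let $\beta^i_{j,k}=\langle h,\psi^i_{j,k}\rangle$ and $P_jh=\sum_k\beta^0_{j,k}\psi^0_{j,k}$.

It is convenient to work with $b^i_{j,k}=2^j\beta^i_{j,k}$, the coefficient of $\psi^i(2^j\cdot-k)$. Write $b_j=(b^i_{j,k})_{1\le i\le3,\,k\in\mathbb Z^2}$. For an array $\theta$ at level $j$, set
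$$|\theta|_t=\Big(4^{-j}\sum_{i,k}|\theta^i_k|^t\Big)^{1/t}\quad(0<t<\infty),\qquad |\theta|_\infty=\sup_{i,k}|\theta^i_k| .$$
In this notation the Besov norm used in [8] is
$$\|h\|_{B^s_{r,q}}=|b^0_{0,\cdot}|_r+\big\|(2^{js}|b_j|_r)_{j\ge0}\big\|_{\ell^q}.\tag{1.1}$$
On $\mathbb R$ it is defined in the same way from the coefficients of $\phi(\cdot-k)$ and $\psi(2^j\cdot-k)$, with $2^{-j}$ in place of $4^{-j}$.

We quote two standard facts about $B^s_{r,q}(\mathbb R^d)$, $d=1,2$, from [11, 12]. Neither is needed for Theorems 1.2 and 1.3. First, for $s>d/r$ the space embeds continuously into the bounded continuous functions. Second, if $\Delta^R_{ze_i}$ denotes the $R$th difference with step $z$ in the $i$th variable, then
$$\|h\|_{B^s_{r,q}}\sim\|h\|_r+\sum_{i=1}^d\Big\|\,z^{-s}\|\Delta^R_{ze_i}h\|_r\Big\|_{L^q((0,1),\,dz/z)}.\tag{1.2}$$

### 1.3 Main results

The extension of $f$ used in [8] is
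$$f_*(x,y)=\sum_{v=1}^m f(x,v)\,u(y-v),\tag{1.3}$$
where $u(0)=1$, $u(z)=\big(1+e^{1/(1-|z|)-1/|z|}\big)^{-1}$ for $0<|z|<1$, and $u(z)=0$ for $|z|\ge1$. Thus $u\in C^\infty$ and $0\le u\le1$.

Let $B^s_{r,q}(H)$ be the closed ball of radius $H$ for the norm (1.1). The class $B^s_{r,q}(H,Q)$ consists of the $f_*$ in this ball for which every $f(\cdot,v)$ vanishes outside $[-Q,Q]$. As in [8], the upper bounds require the density of $X$ to be bounded. We include a fixed bound $M$ for it in the definition of $B^s_{r,q}(H,Q)$, and constants may depend on $M$.

Let $\Lambda^i_j$ be a nonrandom set of $O(4^j)$ indices containing every $k$ for which the supports of $\psi^i_{j,k}$ and $f_*$ meet. This covers the choice in [8], and also the choice based on the known rectangle $[-Q,Q]\times[0,m+1]$. Define
$$\hat\beta^i_{j,k}=\frac1n\sum_{l=1}^n\int\psi^i_{j,k}(X_l,y)\,u(y-Y_l)\,dy,\qquad \hat P_j=\sum_{k\in\Lambda^0_j}\hat\beta^0_{j,k}\psi^0_{j,k}.$$
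The estimators of [8] are
$$\hat f^{\rm lin}_n=\hat P_J,\qquad \hat f^{\rm non}_n=\hat P_{j_0}+\sum_{j=j_0}^{j_1}\sum_{i=1}^3\sum_{k\in\Lambda^i_j}\hat\beta^i_{j,k}1_{\{|\hat\beta^i_{j,k}|>\lambda_j\}}\psi^i_{j,k},\tag{1.4}$$
where $s'=s-(2/r-2/p)_+$, $0\le j_0\le j_1$ and
$$2^J\sim n^{\frac1{2s'+1}},\qquad 2^{j_0}\sim n^{\frac1{2R+1}},\qquad 2^{j_1}\sim\frac n{\ln n},\qquad \lambda_j=\frac T2\,2^{-j/2}\sqrt{\frac{\ln n}n}.$$
The constant $T>0$ is required to satisfy
$$P\{|\hat\beta^i_{j,k}-\beta^i_{j,k}|>\lambda_j/2\}\lesssim2^{-pj}\qquad(j_0\le j\le j_1).\tag{1.5}$$
The proof in [8] uses the same requirement with an exponent larger than $p$. Lemma 2.2 shows that every sufficiently large $T$ qualifies.

For the lower bound, two sampling schemes must be distinguished. We label them by the dimension $d$ of the sample space.

- **Mixed scheme ($d=1$).** The data have a density $f$ on $\mathbb R\times\{1,\dots,m\}$, and $f_*$ is given by (1.3). The upper bounds concern this scheme.
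- **Planar scheme ($d=2$).** The data have a density $f$ on $\mathbb R^2$, and $f_*=f$. The proof of the lower bound in [8, Sect. 3] is carried out in this scheme.

**Theorem 1.1** *In either scheme, let $s>d/r$ and suppose that some density $g$ satisfies $\|g_*\|_{B^s_{r,q}}<H$. Then, uniformly over all estimators $\hat f_n$,*
$$\sup_{f_*\in B^s_{r,q}(H)}E\|\hat f_n-f_*\|_p^p\gtrsim\max\Big\{n^{-\frac{sp}{2s+d}},\ \Big(\frac{\ln n}n\Big)^{\frac{(s-d/r+d/p)p}{2(s-d/r)+d}}\Big\},\tag{1.6}$$
*even if the supremum is restricted to densities $f\le2g$. In particular, for $s>2/r$ the bound*
$$\sup_{f_*\in B^s_{r,q}(H)}E\|\hat f_n-f_*\|_p^p\gtrsim\max\Big\{n^{-\frac{sp}{2s+1}},\ \Big(\frac{\ln n}n\Big)^{\frac{(s-2/r+2/p)p}{2(s-2/r)+1}}\Big\}\tag{1.7}$$
*holds for all $p$ in the planar scheme, and for $p\le(2s+1)r$ in the mixed scheme.*

*Remark 1.1* Inequality (1.7) is Theorem 3.1 of [8]; in Theorem 1.1 there, the sign of the second exponent is misprinted. The proof in [8] also starts from a density that can be perturbed within the ball. For $r>1$ our hypothesis on $g$ holds for every $H>0$, because spreading out a smooth compactly supported density makes (1.2) tend to zero. For $r=1$ some such hypothesis is necessary, since small balls contain no $f_*$ at all.

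The next two statements are the upper bounds of [8].

**Theorem 1.2** *If $r\ge p$, or if $r<p$ and $s>2/r$, then*
$$\sup_{f_*\in B^s_{r,q}(H,Q)}E\|\hat f^{\rm lin}_n-f_*\|_p^p\lesssim n^{-\frac{ps'}{2s'+1}}.$$

**Theorem 1.3** *Let $T$ satisfy (1.5). If $r\ge p$, or if $r<p$ and $s>2/r$, then*
$$\sup_{f_*\in B^s_{r,q}(H,Q)}E\|\hat f^{\rm non}_n-f_*\|_p^p\lesssim(\ln n)^p\Big(\frac{\ln n}n\Big)^{\alpha p},$$
*where $\alpha=\frac s{2s+1}$ for $r\ge p$ and $\alpha=\min\big\{\frac s{2s+1},\frac{s-2/r+2/p}{2(s-2/r)+1}\big\}$ for $r<p$.*

*Remark 1.2* In [8] the minimum is also taken when $r\ge p$. This can only decrease $\alpha$, so Theorem 1.3 contains that statement.

The restriction on $p$ at the end of Theorem 1.1 cannot be removed, as the following by-product shows.

**Theorem 1.4** *Theorems 1.2 and 1.3 remain true when $2/r$ and $2/p$ are replaced by $1/r$ and $1/p$ in the hypotheses and in the definitions of $s'$ and $\alpha$. Consequently, if $s>2/r$ and $p>(2s+1)r$, then (1.7) is false for the mixed scheme on $B^s_{r,q}(H,Q)$.*

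*Remark 1.3* Suppose that $s>1/r$ and that the density $g$ of Theorem 1.1 has an $X$-marginal supported in $[-Q,Q]$ and bounded by $M/2$. Then Theorems 1.1 and 1.4 show that $\hat f^{\rm non}_n$ is optimal in the mixed scheme up to a logarithmic factor, for every $p$. So this conclusion of [8] stands, but with the one-dimensional exponents of [6].

## 2 Some lemmas

Theorems 1.2 and 1.3 use only the first three lemmas. In Lemmas 2.1 and 2.2 the coefficients are those of a function $f_*\in B^s_{r,q}(H,Q)$.

At any point, only a bounded number of the functions $\psi^i(2^j\cdot-k)$ of a given level are nonzero. Taking $p$th powers and integrating therefore gives
$$\Big\|\sum_{i,k}\theta^i_k\,\psi^i(2^j\cdot-k)\Big\|_p\lesssim|\theta|_p.\tag{2.1}$$

**Lemma 2.1** *For $0<t<\infty$,*
$$|b_j|_t\lesssim2^{-js(t)},\qquad s(t):=s-(2/r-2/t)_+.\tag{2.2}$$
*If $s'=s(p)>0$, then*
$$\|f_*-P_jf_*\|_p\lesssim2^{-js'}.\tag{2.3}$$

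*Proof* By (1.1), $|b_j|_r\le H2^{-js}$. For $t\le r$, Hölder's inequality gives $|b_j|_t\lesssim|b_j|_r$, because $b_j$ has $O(4^j)$ nonzero entries. For $t>r$, the inclusion $\ell^r\subset\ell^t$ gives $|b_j|_t\le4^{j(1/r-1/t)}|b_j|_r$. This proves (2.2).

Since $f_*$ is bounded and integrable, $P_lf_*\to f_*$ in $L^2$, and hence almost everywhere along a subsequence. Fatou's lemma and (2.1) yield $\|f_*-P_jf_*\|_p\lesssim\sum_{l\ge j}|b_l|_p\lesssim2^{-js'}$. □

The stochastic estimates come from the following classical result.

**Bernstein's inequality** ([7]) If $\eta_1,\dots,\eta_n$ are i.i.d. with $E\eta_1=0$ and $|\eta_1|\le A$, then for $x>0$,
$$P\Big\{\Big|\frac1n\sum_{l=1}^n\eta_l\Big|>x\Big\}\le2\exp\Big(-\frac{nx^2}{2(E\eta_1^2+Ax/3)}\Big).$$

Put $\hat b^i_{j,k}=2^j\hat\beta^i_{j,k}$, $\sigma_j=\sqrt{2^j/n}$ and $\tau_j=2^j\lambda_j=\frac T2\sigma_j\sqrt{\ln n}$.

**Lemma 2.2** *Let $\xi=\hat b^i_{j,k}-b^i_{j,k}$, where $0\le i\le3$ and $2^j\lesssim n$. Then $E|\xi|^a\lesssim\sigma_j^a$ for each fixed $a>0$. Condition (1.5) holds for all sufficiently large $T$, and it implies*
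$$E\big[|\xi|^p1_{\{|\xi|>\tau_j/2\}}\big]\lesssim n^{-p/2}\qquad(j_0\le j\le j_1).\tag{2.4}$$

*Proof* The variable $\hat b^i_{j,k}$ is the mean of $n$ independent copies of
$$W=4^j\int\psi^i(2^jX-k_1,2^jy-k_2)\,u(y-Y)\,dy,$$
and $EW=b^i_{j,k}$ by (1.3). We have $|W|\lesssim2^j1_{\{X\in I_k\}}$ for an interval $I_k$ of length $O(2^{-j})$ centred at $2^{-j}k_1$. The density of $X$ is bounded, so $EW^2\lesssim2^j$. Bernstein's inequality now gives a constant $c>0$ such that
$$P\{|\xi|>z\sigma_j\}\le2\exp\Big(-\frac{cz^2}{1+z\sigma_j}\Big)\qquad(z>0).$$
Since $\sigma_j\lesssim1$, integration against $az^{a-1}\,dz$ proves the moment bound.

For $j\le j_1$ we have $\sigma_j\sqrt{\ln n}\lesssim1$. Taking $z=\frac T4\sqrt{\ln n}$ gives $P\{|\xi|>\tau_j/2\}\le2n^{-c'T^2/(1+T)}$, with $c'>0$ independent of $T$. For large $T$ this is at most $2n^{-p}\lesssim2^{-pj}$, which is (1.5).

Finally, under (1.5) the Cauchy–Schwarz inequality bounds the left side of (2.4) by a constant times $\sigma_j^p2^{-pj/2}=n^{-p/2}$. □

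**Lemma 2.3** *Let $b,\xi\in\mathbb R$, $\hat b=b+\xi$, $\tau>0$ and $0<t<p$. Then*
$$\big|\hat b1_{\{|\hat b|>\tau\}}-b\big|^p\le(2\tau)^{p-t}|b|^t+3^p|\xi|^p1_{\{|\xi|>\tau/2\}}.$$

*Proof* The error $e=|\hat b1_{\{|\hat b|>\tau\}}-b|$ is at most $\tau+|\xi|$. If $|\xi|>\tau/2$, this gives $e\le3|\xi|$. If $|\xi|\le\tau/2$, it gives $e\le2\tau$. In that case also $e\le|b|$: either $e=|b|$, or $|\hat b|>\tau$ and $e=|\xi|\le\tau/2<|b|$. Hence $e^p\le(2\tau)^{p-t}|b|^t$. □

The next lemma says that the mixed scheme is one-dimensional. It is used only for the mixed case of Theorem 1.1 and for Theorem 1.4.

**Lemma 2.4** *For a function $h$ on $\mathbb R\times\{1,\dots,m\}$ and its extension (1.3),*
$$\|h_*\|_{B^s_{r,q}(\mathbb R^2)}\sim\sum_v\|h(\cdot,v)\|_{B^s_{r,q}(\mathbb R)}.$$

*Proof* The functions $u(\cdot-v)$ are linearly independent, so $\|\sum_vc_vu(\cdot-v)\|_r\sim\sum_v|c_v|$. Applying this for each $x$ gives $\|h_*\|_r\sim\sum_v\|h(\cdot,v)\|_r$, and likewise for the differences in $x$. Since $u$ is smooth, the differences in $y$ satisfy $\|\Delta^R_{ze_2}h_*\|_r\lesssim z^R\sum_v\|h(\cdot,v)\|_r$. The claim follows from (1.2) and $R>s$. □

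The last lemma applies to both schemes and replaces the lemmas of Fano and Varshamov–Gilbert.

**Lemma 2.5** *Let $g$ be a density. Let $w_1,\dots,w_N$ have disjoint supports, with $\int w_k=0$ and $|w_k|\le g/2$. Suppose that the functions $(w_k)_*$ have disjoint supports $A_k$ and a common $L^p$ norm $\delta$. For $S\subset\{1,\dots,N\}$ put $g_S=g+\sum_{k\in S}w_k$. If $K\in\{1,N\}$ and*
$$n\int w_k^2/g\le\ln(2N/K)\qquad\text{for all }k,$$
*then every estimator satisfies*
$$\max_{|S|\le K}E_S\|\hat f_n-(g_S)_*\|_p^p\ge2^{-p-2}K\delta^p,$$
*where $E_S$ refers to a sample of size $n$ from $g_S$.*

*Proof* Let $\rho=K/N$, let $G_S$ be the joint density of the sample, and put $\ell_k(S)=\int_{A_k}|\hat f_n-(g_S)_*|^p$. All the $G_S$ are positive on the same set, over which we integrate.

Fix $k\in S$ and put $S'=S\setminus\{k\}$. Since $g_{S'}=g$ on the support of $w_k$,
$$\int G_S^2/G_{S'}=\Big(1+\int w_k^2/g\Big)^n\le2/\rho .$$
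The inequality $\min\{x,y\}\ge x-x^2/(4y)$, valid for $x,y>0$, then gives $\int\min\{\rho G_S,G_{S'}\}\ge\rho/2$. By the triangle inequality in $L^p(A_k)$, we always have $\ell_k(S)+\ell_k(S')\ge(\delta/2)^p$. Therefore
$$\rho^{|S|}E_S\ell_k(S)+\rho^{|S'|}E_{S'}\ell_k(S')\ge\tfrac12(\delta/2)^p\rho^{|S|}.$$

Sum this over all pairs $(S,k)$ with $k\in S$ and $|S|\le K$. Each term $\rho^{|U|}E_U\ell_k(U)$ occurs at most once on the left, and the sets $A_k$ are disjoint. Hence
$$\sum_{|S|\le K}\rho^{|S|}E_S\|\hat f_n-(g_S)_*\|_p^p\ge\tfrac12(\delta/2)^p\sum_{|S|\le K}\rho^{|S|}|S| .$$
For both $K=1$ and $K=N$, the mean of $|S|$ with weights $\rho^{|S|}$ is $K/2$. Dividing by the total weight finishes the proof. □

## 3 Proofs of lower bounds

*Proof of Theorem 1.1* The minimax risk does not increase with $n$, so we may assume that $n$ is large.

Since $s>d/r$, the density $g$ is continuous; in the mixed scheme this uses Lemma 2.4. Thus $g$ is bounded below by a positive constant on some $d$-dimensional cube $I$. In the mixed scheme, $I$ is an interval in one of the lines $\mathbb R\times\{v\}$.

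Let $\Psi=\psi$ if $d=1$ and $\Psi=\psi^3$ if $d=2$. For large $j$ and $a>0$, choose $N\sim2^{jd}$ functions of the form $a\Psi(2^j\cdot-k)$, $k\in\mathbb Z^d$, with disjoint supports in $I$. Extend them by zero and call them $w_1,\dots,w_N$. They have integral zero, and the $(w_k)_*$ have disjoint supports. Moreover,
$$\int\frac{w_k^2}g\lesssim a^22^{-jd},\qquad \delta^p\sim a^p2^{-jd},\qquad \Big\|\sum_{k\in S}(w_k)_*\Big\|_{B^s_{r,q}}\lesssim a2^{js}\big(|S|2^{-jd}\big)^{1/r}.$$
The last bound is read off from (1.1), together with Lemma 2.4 when $d=1$.

Take
$$(K,\gamma,L)=(N,\ s,\ 1)\qquad\text{or}\qquad(K,\gamma,L)=(1,\ s-d/r,\ \ln n),$$
and choose $2^{j(2\gamma+d)}\sim n/L$ and $a=c2^{-j\gamma}$. For either triple and $|S|\le K$, with constants independent of $c$,
$$\|w_k\|_\infty\lesssim c,\qquad \|(g_S-g)_*\|_{B^s_{r,q}}\lesssim c,\qquad n\int\frac{w_k^2}g\lesssim c^2L\lesssim c^2\ln\frac{2N}K .$$
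Fix $c>0$ small enough. Then $(g_S)_*\in B^s_{r,q}(H)$, $g_S\le2g$, and Lemma 2.5 applies. The maximal risk is therefore $\gtrsim K2^{-j(\gamma p+d)}$. For the two triples this quantity has the order of the first and the second term of (1.6), respectively.

Now let $s>2/r$. For $d=2$, each term in (1.6) is at least the corresponding term in (1.7). For $d=1$, consider
$$\nu(x)=\frac{s-x/r+x/p}{2(s-x/r)+1},\qquad \nu'(x)=\frac{(2s+1)/p-1/r}{(2(s-x/r)+1)^2}\qquad(0\le x\le2).\tag{3.1}$$
If $p\le(2s+1)r$, then $\nu(1)\le\nu(2)$, so (1.6) again implies (1.7). □

## 4 Proofs of upper bounds

We begin with the linear estimator.

*Proof of Theorem 1.2* By (2.1), Lemma 2.2 and $\#\Lambda^0_j\lesssim4^j$,
$$E\|\hat P_j-P_jf_*\|_p^p\lesssim(2^j/n)^{p/2}\qquad\text{whenever }2^j\lesssim n.\tag{4.1}$$
Together with (2.3), this gives
$$E\|\hat f^{\rm lin}_n-f_*\|_p^p\lesssim(2^J/n)^{p/2}+2^{-Js'p}\sim n^{-\frac{ps'}{2s'+1}}.\qquad\square$$

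We turn to the nonlinear estimator.

*Proof of Theorem 1.3* Put $\varepsilon=(\ln n)/n$ and $t=(1-2\alpha)p\in(0,p)$. The inequalities
$$\alpha\le\frac s{2s+1}\qquad\text{and}\qquad\alpha\le\frac{s-2/r+2/p}{2(s-2/r)+1}$$
rearrange to $ts\ge\alpha p$ and $t(s-2/r+2/t)\ge\alpha p$. For $r\ge p$ only the first is needed, since then $t<r$. Thus $t\,s(t)\ge\alpha p$, and (2.2) gives
$$|b_j|_t^t\lesssim2^{-j\alpha p}.$$

Write
$$\hat f^{\rm non}_n-f_*=(\hat P_{j_0}-P_{j_0}f_*)+\sum_{j=j_0}^{j_1}D_j+(P_{j_1+1}f_*-f_*),\tag{4.2}$$
where
$$D_j=\sum_{i=1}^3\sum_{k\in\Lambda^i_j}\big(\hat b^i_{j,k}1_{\{|\hat b^i_{j,k}|>\tau_j\}}-b^i_{j,k}\big)\psi^i(2^j\cdot-k).$$
Apply (2.1), Lemma 2.3 and (2.4). Since $p-t=2\alpha p$ and $\tau_j^2\sim2^j\varepsilon$,
$$E\|D_j\|_p^p\lesssim\tau_j^{p-t}|b_j|_t^t+n^{-p/2}\lesssim(2^j\varepsilon)^{\alpha p}\,2^{-j\alpha p}+n^{-p/2}\lesssim\varepsilon^{\alpha p}.$$

The other two terms of (4.2) obey the same bound. Indeed, $\alpha\le R/(2R+1)$ and $\alpha\le s'$, so (4.1) and (2.3) give
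$$E\|\hat P_{j_0}-P_{j_0}f_*\|_p^p\lesssim n^{-\frac{pR}{2R+1}}\lesssim\varepsilon^{\alpha p},\qquad \|P_{j_1+1}f_*-f_*\|_p^p\lesssim\varepsilon^{s'p}\le\varepsilon^{\alpha p}.$$
There are $O(\ln n)$ terms in (4.2). Minkowski's inequality yields $E\|\hat f^{\rm non}_n-f_*\|_p^p\lesssim(\ln n)^p\varepsilon^{\alpha p}$. □

*Proof of Theorem 1.4* Let $s>1/r$ and $t>r$. By (1.1) and $\ell^r\subset\ell^t$, the space $B^s_{r,q}(\mathbb R)$ embeds into $B^{s-1/r+1/t}_{t,q}(\mathbb R)$. Applying Lemma 2.4 to both spaces, we find that $\|f_*\|_{B^{s-1/r+1/t}_{t,q}(\mathbb R^2)}\lesssim H$. Hence Lemma 2.1 holds with $s(t)=s-(1/r-1/t)_+$. The two preceding proofs then apply with $1/r$, $1/p$, $1/t$ in place of $2/r$, $2/p$, $2/t$. For $r\ge p$ nothing changes.

If $s>2/r$ and $p>(2s+1)r$, then (3.1) gives $\nu(0)>\nu(1)>\nu(2)$. Choose the sets $\Lambda^i_j$ from the known rectangle, so that $\hat f^{\rm non}_n$ does not depend on $f$. Its maximal risk is
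$$O\big((\ln n)^p\varepsilon^{\nu(1)p}\big)=o\big(\varepsilon^{\nu(2)p}\big),$$
so (1.7) fails. □

*Remark 4.1* The failure of (1.7) in the mixed scheme is not caused by the side conditions in $B^s_{r,q}(H,Q)$. For $s>2/r$, a bound on the density of $X$ is automatic by Lemma 2.4. Compact support is a standing convention in [8], and without it (1.7) still fails for $r<\infty$ and large $p$.

To see this, let $p\ge\max\{2,r\}$ and let the sum defining $\hat P_j$ run over all $k$. Rosenthal's inequality [7] states that $E|\sum\eta_l|^p\lesssim\sum E|\eta_l|^p+(\sum E\eta_l^2)^{p/2}$ for independent centred variables. In the notation of Lemma 2.2, it gives $E|\xi|^p\lesssim\sigma_j^p\,2^jP(X\in I_k)$. Only $O(2^j)$ values of $k_2$ contribute, and $\sum_{k_1}P(X\in I_k)\lesssim1$, so (4.1) persists. The bias bound uses no support condition when $p\ge r$. The linear estimator thus has risk $O(n^{-ps'/(2s'+1)})$ with $s'=s-1/r+1/p$. Comparing limits as $p\to\infty$ shows that $s'/(2s'+1)>\nu(2)$ for large $p$.
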